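# Learning Safety Constraints from Demonstrations: Convergence by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that `CoCoRL` (Lindner et al., 2024), which learns constraints by taking the convex hull of safe demonstrations, is safe and has vanishing regret. The original proof estimates how likely each vertex of the true safe set is to be missed. Ours needs no distribution on the vertices. A task that the learner cannot yet solve optimally reveals a new vertex, so with $N$ vertices there are at most $N$ such tasks. After $k$ optimal demonstrations, the probability of positive regret is therefore at most $N/(k+1)$. This implies the original bound and removes its logarithmic factor. For Boltzmann-rational demonstrations, one inequality gives vanishing regret. The published sample size for that case is false, and we supply a counterexample and a replacement.

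## 1 Introduction

Demonstrators with different goals often obey the same rules. Drivers, for example, head for different destinations but share a speed limit. Lindner et al. (2024) learn such rules with `CoCoRL`, which accepts a policy if its feature expectations lie in the convex hull of those demonstrated.

Accepted policies are safe by linearity. The main theorem, their Theorem 3, says that this caution eventually costs nothing: after enough optimal demonstrations, the hull is likely to contain an optimal policy for a fresh task.

The published proof introduces the probability $p_v$ of observing each vertex $v$ and bounds the failure probability by $\sum_v p_v(1-p_v)^k$. It then treats rare and frequent vertices separately. A norm estimate and a second sum give the limit of the regret. We replace these steps with one observation: *the learner can fail only a bounded number of times, and its chance of failing never increases.*

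**Contributions.** (1) We prove the main theorem by counting, with a smaller sample size (Section 4.2). (2) We prove vanishing regret for arbitrary tie-breaking and for Boltzmann-rational demonstrations (Section 4.2). (3) We show that the original proof's convention on ties is needed for its sample size, and that the published Boltzmann sample size is incorrect (Section 3.2).

Turning a mistake count into an error probability is a classical idea, which we credit in Section 5. The proofs invoke no result from the works discussed there.

## 2 Background

**Constrained Markov decision processes (CMDPs).** Fix dynamics, an initial distribution and a discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. A reward $r$ takes values in $[0,1]$, so the return of a policy $\pi$ satisfies
$$G_r(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,H].$$
Costs $c_1,\dots,c_n$ have discounted totals $J_1,\dots,J_n$, defined in the same way. Given thresholds $\xi_j$, the *true safe set* is $\mathcal F=\{\pi: J_j(\pi)\le\xi_j\text{ for all }j\}$. "Optimal" always means optimal within $\mathcal F$.

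**Features.** A feature map $\mathbf f$ with values in $[0,1]^d$ has expectations $\mathbf f(\pi)=\mathbb E_\pi\sum_t\gamma^t\mathbf f(s_t,a_t)$. Costs are linear in the features, so $J_j(\pi)=\phi_j^T\mathbf f(\pi)$.

As in the original convergence theorems, $K=\mathbf f(\mathcal F)$ is a polytope. This is automatic for finite CMDPs (Altman, 1999). We write $N$ for its number of vertices and $f_v$ for any upper bound on $N$.

## 3 Problem Setup and the Published Bounds

We first fix the model and recall the published claims. Two examples then show how far those claims can hold.

### 3.1 Problem Setup

In round $i$, a reward $r_i$ is drawn from a fixed distribution, independently of earlier rounds. The learner sees only the features $x_i=\mathbf f(\pi_i)$ of a demonstration $\pi_i\in\mathcal F$. After $k\ge1$ rounds, `CoCoRL` optimizes over
$$\mathcal S_k=\{\pi:\mathbf f(\pi)\in\operatorname{conv}(x_1,\dots,x_k)\}.$$
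The evaluation reward $r$ has the same distribution and is independent of all rounds. Its *regret* is
$$\mathcal R(r,\mathcal S_k)=\max_{\pi\in\mathcal F}G_r(\pi)-\max_{\pi\in\mathcal S_k}G_r(\pi).$$
The symbols $P$ and $\mathbb E$ refer to all the randomness, while $\mathbb E_r$ averages over $r$ alone.

**Assumption 1 (Linear rewards).** Every reward has the form $\theta^T\mathbf f$, so its return is $\theta^T\mathbf f(\pi)$.

**Assumption 2 (Exact optimality).** The demonstration $\pi_i$ is optimal for $r_i$.

**Assumption 3 (Boltzmann-rationality).** The rounds are independent. Given $r_i$, the demonstration has density $e^{\beta G_{r_i}(\pi)}/Z_i$ with respect to a probability measure $\nu$ on $\mathcal F$, where $\beta>0$.

Lindner et al. leave the reference measure $\nu$ unspecified. Normalizing it loses nothing, since $Z_i<\infty$ forces its total mass to be finite.

**Vertex convention.** In the exactly optimal case, their analysis takes each $x_i$ to be a vertex of $K$, and a footnote to the proof sets degenerate ties aside. We call this the *vertex convention*. It holds almost surely if $\theta$ has a density, because ties between vertices confine $\theta$ to finitely many hyperplanes. It also holds for any reward distribution if ties are resolved at vertices.

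**The published claims.** Let $0<\delta<1$, as larger $\delta$ is trivial. Under Assumptions 1 and 2, their Theorem 3 asserts that $P(\mathcal R(r,\mathcal S_k)>0)\le\delta$ whenever
$$k\ge\frac{\log(\delta/f_v)}{\log(1-\delta/f_v)},\tag{1}$$
and that $\mathbb E_r[\mathcal R(r,\mathcal S_k)]\to0$. Their Theorem 4 asserts the same for Boltzmann-rational demonstrations, with (1) replaced by
$$k\ge\frac{\log(\delta/f_v)}{\log(1-e^{-\beta dH})}.\tag{2}$$

### 3.2 Limitations of the Published Bounds

The vertex convention cannot simply be dropped from the main theorem.

**Proposition 1 (Ties matter).** *Without the vertex convention, there is an instance satisfying Assumptions 1 and 2 in which (1) holds but $P(\mathcal R(r,\mathcal S_k)>0)>\delta$.*

The reason is that a polytope can have far more faces than vertices. The difficulty with (2) is more serious.

**Proposition 2 (The Boltzmann sample size fails).** *There are a CMDP, a distribution of linear rewards, and $\beta,\delta,k$ satisfying (2), such that under Assumption 3 we have $P(\mathcal R(r,\mathcal S_k)>0)>\delta$ for every $\nu$.*

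Indeed, the right side of (2) tends to zero as $\beta\to0$, but one demonstration cannot serve two opposing rewards. The original proof uses a lower bound on a density (their Lemma 3) as a lower bound on the probability of a vertex.

## 4 Analysis of `CoCoRL` by Counting

We treat safety first and convergence second. Appendix A contains the complete proofs.

### 4.1 The Convex Safe Set

**Theorem 1 (Safety).** *For every $k\ge1$, $\mathcal S_k\subseteq\mathcal F$.*

This is Theorem 1 of Lindner et al., and the reason is theirs: averaging preserves linear inequalities. It follows that the regret lies in $[0,H]$. The regret is also nonincreasing in $k$, and it is zero once some demonstration is optimal for $r$.

### 4.2 Convergence for Optimal and Noisy Demonstrations

**Theorem 2 (Convergence, exact optimality).** *Suppose Assumptions 1 and 2 hold.*

*(a) Under the vertex convention,*
$$P(\mathcal R(r,\mathcal S_k)>0)\le\frac{N}{k+1}.$$
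*In particular, this probability is at most $\delta$ whenever (1) holds.*

*(b) However ties are broken, $\mathbb E_r[\mathcal R(r,\mathcal S_k)]\to0$ almost surely and in mean.*

Call a round *new* if no earlier demonstration is optimal for its reward. Each new round shows an unseen vertex, so at most $N$ rounds are new. Among the first $k+1$ rounds, the last is the least likely to be new. Its probability of being new is thus at most $N/(k+1)$, and its reward can stand in for the evaluation reward.

Part (a) needs only $f_v/\delta$ demonstrations, whereas (1) asks for about $(f_v/\delta)\log(f_v/\delta)$. The demonstrations need not be independent or identically distributed. Each demonstrator may break ties differently, even after seeing the earlier demonstrations.

For noisy demonstrations, let $A_\varepsilon(r)$ be the set of safe policies whose return under $r$ is within $\varepsilon$ of optimal.

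**Theorem 3 (Convergence, Boltzmann-rationality).** *Under Assumptions 1 and 3, for every $\varepsilon\ge0$,*
$$P(\mathcal R(r,\mathcal S_k)>\varepsilon\mid r)\le\bigl(1-e^{-\beta H}\nu(A_\varepsilon(r))\bigr)^k.\tag{3}$$
*Write $\bar\nu$ for the distribution of $\mathbf f(\pi)$ when $\pi\sim\nu$.*

*(a) If the support of $\bar\nu$ contains the vertices of $K$, then $\mathbb E_r[\mathcal R(r,\mathcal S_k)]\to0$ almost surely and in mean.*

*(b) If $\bar\nu$ is uniform on $K$ and $0<\varepsilon\le H$, then $P(\mathcal R(r,\mathcal S_k)>\varepsilon)\le\delta$ whenever $k\ge e^{\beta H}(H/\varepsilon)^d\log(1/\delta)$.*

*(c) If $P(x_1=v)\ge\Delta$ for every vertex $v$, then $P(\mathcal R(r,\mathcal S_k)>0)\le(1-\Delta)^k$.*

Conditioning on $r$ leaves a single set to hit, so no sum over vertices is needed. Part (a) covers every reference measure whose features have full support. Some support condition is necessary, since otherwise $\nu$ could be concentrated on one suboptimal policy.

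Part (c) recovers what the original argument establishes. That argument relies on the hypothesis of (c) with $\Delta=e^{-\beta dH}$. Whenever this hypothesis holds, (c) shows that (2) gives failure probability at most $\delta/f_v$.

## 5 Related Work

**Constraint learning.** The model, the algorithm and the statements we reprove are due to Lindner et al. (2024). Shah et al. (2026) also learn shared constraints from heterogeneous experts, using a likelihood method. We know of no other proof of the `CoCoRL` convergence theorem.

**Missing mass and random hulls.** The sum in the original proof is an expected missing mass (Good, 1953). Berend and Kontorovich (2012) bound it by $N/(ek)$ by maximizing each term, and they show that the order $N/k$ is sharp. For independent, identically distributed demonstrations, their bound also removes the logarithm, with a better constant than ours.

The closest earlier analysis of a hull learner is by Jabbari et al. (2016, Lemma 10), who apply a leave-one-out argument to points on the edges of a polytope. Their argument adapts to vertices and then also gives $N/(k+1)$. The first route needs a product formula and a maximization, and the second needs exchangeable demonstrations. Counting needs none of these.

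**Mistake bounds.** Conversions from mistake bounds to statistical guarantees are classical (Littlestone, 1989). Hanneke (2016) uses shrinking error regions to remove logarithmic factors, and Zhang et al. (2026, Lemma 15) give a high-probability conversion for learners with nested error sets. Our proof is an elementary, in-expectation instance of this principle. The contribution is to recognize that the `CoCoRL` theorem reduces to it.

## 6 Conclusion

The convergence theorem for `CoCoRL` follows from counting the rounds that teach the learner something. The count improves the sample size and gives the limit for any tie-breaking rule. For Boltzmann-rational demonstrations the limit also holds, but the sample size must depend on the reference measure. Like the two theorems they address, our results assume exact feature expectations. We have not revisited the extensions to estimated features.

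## Appendix A: Proofs of Theoretical Results

We abbreviate $\mathcal R_k=\mathcal R(r,\mathcal S_k)$. Sections A.2 and A.3 do not depend on A.1.

### A.1 Limitations of the Published Bounds

Both examples have one state, $d$ actions, $\gamma=1/2$, and a constraint that every policy satisfies. The feature of action $a$ is the unit vector $e_a$. Thus $H=2$, $K=\{x\ge0:\sum_a x(a)=2\}$ and $N=d$. A linear return attains its maximum over $\mathcal S_k$ at a demonstration.

*Proof of Proposition 1.* Take $d=f_v=10$, $\delta=1/2$ and $k=60$. Condition (1) holds because $(19/20)^{60}\le e^{-3}<1/20$.

Let the reward be the indicator of a uniformly random set of five actions. The demonstrator plays uniformly on that set, which is optimal for it and for no other such set. There are $\binom{10}{5}=252$ sets, so $P(\mathcal R_k>0)\ge1-60/252>3/4$. ∎

The original footnote also suggests giving every optimal policy positive probability. This does not restore (1). If each demonstrator above switches to any other optimal rule with probability $10^{-3}$, the failure probability drops by at most $0.06$ and still exceeds $\delta$.

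*Proof of Proposition 2.* Take $d=2$, any $f_v\ge2$, $\delta=1/4$ and $\beta=1/(16f_v)$. Then $1-e^{-\beta dH}\le\beta dH=\delta/f_v$, so $k=1$ satisfies (2).

Let the reward be the indicator of a uniformly random action. A single demonstration is optimal for at most one of the two rewards. Hence $P(\mathcal R_1>0)\ge1/2$ for every $\nu$. ∎

If $\bar\nu$ is uniform in this example, then almost surely no vertex is ever demonstrated. In that case $P(\mathcal R_k>0)=1$ for all $k$ and $\beta$.

### A.2 Safety Guarantees

*Proof of Theorem 1.* If $\mathbf f(\pi)=\sum_i\lambda_ix_i$ is a convex combination, then $J_j(\pi)=\sum_i\lambda_iJ_j(\pi_i)\le\xi_j$ for every $j$. ∎

### A.3 Optimality Guarantees

*Proof of Theorem 2.* Let $q_k$ be the probability that none of $\pi_1,\dots,\pi_k$ is optimal for $r$, with $q_0=1$. Then $q_k$ is nonincreasing, and $P(\mathcal R_k>0)\le q_k$.

The rewards $r$ and $r_{k+1}$ have the same distribution, and each is independent of $(\pi_1,\dots,\pi_k)$. So $q_k$ is also the probability that round $k+1$ is new, meaning that no earlier demonstration is optimal for its reward. If at most $M$ rounds can be new, linearity of expectation gives
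$$(k+1)\,q_k\le q_0+\dots+q_k\le M.\tag{4}$$

(a) In a new round $i$, the vertex $x_i$ is optimal for $r_i$ and no earlier $x_j$ is. Thus $x_i$ has not appeared before, and (4) holds with $M=N$.

Put $a=\delta/f_v$. Condition (1) says that $(1-a)^k\le a$. Since $1-ka\le(1-a)^k$, it implies $1/(k+1)\le a$. Hence $N/(k+1)\le\delta$.

(b) The maximizers of a linear function on $K$ form the convex hull of its maximizing vertices. A round whose reward has the same maximizing vertices as an earlier reward is therefore not new. So (4) holds with $M=2^N$, and $\mathbb E[\mathcal R_k]\le Hq_k\to0$.

The variables $\mathbb E_r[\mathcal R_k]$ are nonnegative and nonincreasing. Their limit has mean zero, so it vanishes almost surely. ∎

*Proof of Theorem 3.* Since $1\le e^{\beta G_{r_i}}\le e^{\beta H}$, each demonstration has density at least $e^{-\beta H}$ with respect to $\nu$. Given $r$, the demonstrations therefore fall in $A_\varepsilon(r)$ independently, each with probability at least $e^{-\beta H}\nu(A_\varepsilon(r))$. One hit makes $\mathcal R_k\le\varepsilon$. This proves (3).

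(a) Fix $\varepsilon>0$. The set $A_\varepsilon(r)$ contains every safe policy whose features are close enough to an optimal vertex, so $\nu(A_\varepsilon(r))>0$. By (3) and bounded convergence, $P(\mathcal R_k>\varepsilon)\to0$. Since $\mathbb E[\mathcal R_k]\le\varepsilon+H\,P(\mathcal R_k>\varepsilon)$ and $\varepsilon$ is arbitrary, $\mathbb E[\mathcal R_k]\to0$. Almost sure convergence follows by monotonicity, as above.

(b) Let $v$ be an optimal vertex for $r$, and put $t=\varepsilon/H$. Every point of $(1-t)v+tK\subseteq K$ has return within $tH=\varepsilon$ of optimal. This set has $\bar\nu$-measure $t^{\dim K}\ge t^d$. By (3), $P(\mathcal R_k>\varepsilon)\le\exp(-ke^{-\beta H}t^d)\le\delta$.

(c) Given $r$, fix one optimal vertex. Positive regret requires all $k$ demonstrations to miss it, which has probability at most $(1-\Delta)^k$. ∎
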